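\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\ad}{{\rm adv}}
\newcommand{\err}{\texttt{err}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}

\title{A Short Proof of the Query Complexity of\\ Secure Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure stochastic convex optimization, a learner minimizes a convex function through a noisy first-order oracle, and an adversary who sees only her queries tries to locate the minimizer. The main theorem of Tang, Ho and Liu says that holding the adversary's success probability to $\delta^\ad$ multiplies the classical lower bound on query complexity by $1/\delta^\ad$. We prove this theorem with two explicit functions and one Kullback--Leibler computation. The argument treats point error and function error together, in every dimension, under weaker hypotheses than the original. We also give a self-contained one-dimensional protocol that attains the bound up to logarithmic factors, under two precise readings of the privacy requirement.
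\end{abstract}

\section{Introduction}

An iterative optimizer spends most of its queries near the solution, so anyone who watches the queries can find the solution too. A firm that tests prices, for instance, shows its competitors roughly where its final price will be. To prevent this, the learner has to spend queries on decoys.

Tang, Ho and Liu~\cite{THL} quantified this cost for $\kappa$-uniformly convex functions. Their main theorem \cite[Theorem 4]{THL} states that a learner who reaches accuracy $\eps$, and lets the adversary succeed with probability at most $\delta^\ad$, needs $\Omega(1/(\delta^\ad\eps^{2\kappa-2}))$ queries for point error and $\Omega(1/(\delta^\ad\eps^{(2\kappa-2)/\kappa}))$ for function error. Their proof packs the domain with balls, puts a prior on translated hard instances, and conditions on the ball that contains the minimizer. It then combines a conditional Fano inequality with a decomposition of conditional mutual information. A separate step converts point error into function error.

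We prove this theorem in full (Theorem~\ref{thm:lower}) without any of these steps. Privacy is required for every function, so we use it for a single function $f_0$. There it says that, in expectation, at most a $\delta^\ad$ fraction of the queries fall in the ball $B$ of nearly optimal points. We move the minimizer by changing $f_0$ only inside $B$. The divergence between the two runs, \emph{taken under $f_0$}, then counts only the queries that privacy has already bounded. The proof uses nothing beyond the chain rule and data processing for the divergence. It also weakens the hypothesis $2\sqrt d\,\eps\le\eps^\ad\le(\delta^\ad)^{1/d}$ to $2\eps\le\eps^\ad$, and gains a factor of order $\log(1/\delta)$ at small failure probability $\delta$.

Theorem~\ref{thm:upper} obtains the rates of the companion upper bound \cite[Theorem 5]{THL} with a different protocol. It is independent of the lower bound. Its privacy statement differs from the original in ways that Section~\ref{sec:upper} spells out.

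\paragraph{Related work.}
The closest work is \cite{THL}, which contains the only earlier proof of the secure lower bound that we know. We keep two of its ideas: the adversary who guesses a random query, and the use of a pointwise maximum to make convex functions agree far from their minimizers. Proportional-sampling adversaries come from Xu's work on private binary search~\cite{Xu}. That model and the replicated bisection strategy are due to Tsitsiklis, Xu and Xu~\cite{TXX}. Xu, Xu and Yang treated noisy binary responses~\cite{XXY1} and exact gradients~\cite{XXY2}. They also observed in~\cite{XXY2} that privacy for every function is impossible against unrestricted adversaries, which led to the restriction in the arXiv version of~\cite{THL}.

Our testing step is Le Cam's two-point method. Ramdas and Singh~\cite{RS} used it for the non-secure rates, with two functions that differ on a slab. Counting queries under a reference instance, and choosing the alternative afterwards, is standard for bandits~\cite{ACFS}; we follow the form given by Garivier, M\'enard and Stoltz~\cite{GMS}. The first stage of our protocol applies the replication of~\cite{TXX} to the sign-testing binary search of Zhu, Chatterjee, Duchi and Lafferty~\cite{ZCDL}.

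\section{Problem Formulation}

We use the model of~\cite{THL}. An unknown function $f$ on $\cX=[0,1]^d$ has minimizer $x^*$ and minimum $f^*$. The learner makes $T$ adaptive, possibly randomized, queries $X_1,\dots,X_T\in\cX$ and outputs $\hX\in\cX$. The adversary outputs $\hX^\ad$ from the queries alone. The error $\err(x,f)$ is either the point error $\|x-x^*\|$ or the function error $f(x)-f^*$. All of $\eps,\delta,\eps^\ad,\delta^\ad$ lie in $(0,1)$.

\begin{defn}[Accuracy]
An algorithm is $(\eps,\delta)$-accurate if $\bP(\err(\hX,f)\ge\eps)\le\delta$ for every $f$ in the class.
\end{defn}

\begin{defn}[Privacy]
An algorithm is $(\eps^\ad,\delta^\ad)$-private against a given adversary if $\bP(\err(\hX^\ad,f)\le\eps^\ad)\le\delta^\ad$ for every $f$ in the class.
\end{defn}

The secure query complexity $T_\cP$ is the least $T$ for which some accurate algorithm is private against all adversaries that \cite{THL} calls \emph{reasonable}. These are stated there to include the \emph{proportional sampler}, who outputs $X_t$ for a uniformly random $t\in\{1,\dots,T\}$. Our lower bound uses no other adversary.

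\subsection{Problem Classes}

Fix $\kappa>1$ and $\lambda,L,\sigma>0$. The class $\cF^\kappa$ consists of the convex $L$-Lipschitz functions on $\cX$ with
\begin{equation}\label{eq:growth}
f(x)-f^*\ge h(x-x^*),\qquad\text{where } h(x)=\tfrac\lambda2\|x\|^\kappa .
\end{equation}
A query at $x$ returns $(f(x),g(x))$ plus independent $\mathcal N(0,\sigma^2I_{d+1})$ noise, where $g$ is an arbitrary selection of subgradients. Our hard instances are defined on all of $\bR^d$, and their subgradients are taken there. To handle both errors at once, put
\[
r(\eps)=\eps\quad\text{for point error},\qquad
r(\eps)=(2\eps/\lambda)^{1/\kappa}\quad\text{for function error}.
\]
By \eqref{eq:growth}, a point at distance at least $r(\eps)$ from $x^*$ has error at least $\eps$, and a point with error at most $\eps$ is within $r(\eps)$ of $x^*$.

\section{Lower Bounds on Secure Query Complexity}

In this section we translate $\cX$ to $[-\frac12,\frac12]^d$, write $R=\sqrt d/2$, and assume
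\begin{equation}\label{eq:L}
L\ge 2\kappa\lambda\, d^{(\kappa-1)/2}.
\end{equation}
In \cite{THL} the growth condition is required only for some $\lambda>0$, so \eqref{eq:L} can be met for any $L$. Remark~\ref{rmk:L} covers the case where both constants are prescribed.

\subsection{Two difficult instances}

Let $r=r(\eps)\le R$, and take $v$ on a diagonal of $\cX$ with $\|v\|=r$. Put $\alpha=\frac\lambda2r^\kappa$ and $K=2^{\kappa+1}$, and define
\begin{align*}
w(x)&=K\,(h(x)-\alpha), & f_0(x)&=\max\{w(x),\ h(x)+(K-2)\alpha\},\\
B&=\{x: h(x)\le2\alpha\}, & f_1(x)&=\max\{w(x),\ h(x-v)\}.
\end{align*}
The two functions are bowls with a common steep wall $w$ and different floors. The set $B$ is the ball of radius $2^{1/\kappa}r$ about the origin.

\begin{lem}\label{lem:pair}
Let $G=\kappa\lambda Kr^{\kappa-1}$, and let $g_i$ be any subgradient selection for $f_i$.
\begin{enumerate}
\item[(a)] $f_0,f_1\in\cF^\kappa$, with minimizers $0$ and $v$.
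\item[(b)] $\err(x,f_0)\le2\eps$ on $B$, and $\err(x,f_1)\ge\eps$ whenever $\langle x,v\rangle\le0$.
\item[(c)] $(f_0-f_1)^2+\|g_0-g_1\|^2$ is zero off $B$ and at most $(4+r^2)G^2$ on $B$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:pair}.

\subsection{Deriving the lower bound}

By (b), privacy limits the number of queries in $B$, and accuracy forces the learner to behave differently on the two functions. By (c), only queries in $B$ help her to do so. Appendix~\ref{app:lower} combines these facts.

\begin{thm}[Secure Stochastic Convex Optimization]\label{thm:lower}
Let $d\ge1$, $\delta<1/2$ and $2\eps\le\eps^\ad$, and write $r=r(\eps)$. If an algorithm is $(\eps,\delta)$-accurate, and $(\eps^\ad,\delta^\ad)$-private against the proportional sampler, then
\begin{equation}\label{eq:main}
T\ \ge\ \frac{\sigma^2\,\log\frac1{4\delta(1-\delta)}}{(4+r^2)\,(2^{\kappa+1}\kappa\lambda)^2\ \delta^\ad\,r^{2\kappa-2}} .
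\end{equation}
In particular, with $H$ the binary entropy and constants depending only on $\kappa$ and $\lambda$,
\[
T_\cP=\Omega\!\left(\frac{\sigma^2(\log2-H(\delta))}{\delta^\ad\,\eps^{(2\kappa-2)/\kappa}}\right)
\qquad\text{and}\qquad
T_\cP=\Omega\!\left(\frac{\sigma^2(\log2-H(\delta))}{\delta^\ad\,\eps^{2\kappa-2}}\right)
\]
for function error and point error respectively.
\end{thm}

\begin{rmk}
It matters that the radius of $B$ is set by $\eps$. The pair in \cite{THL} differs on a region of radius at least $\eps^\ad$, where for $\kappa>2$ the gradient gap can be of order $\eps(\eps^\ad)^{\kappa-2}$. On our smaller ball the gap is $O(r^{\kappa-1})$ however large $\eps^\ad$ is, and every informative query is a winning guess for the adversary.
\end{rmk}

\begin{rmk}\label{rmk:L}
Condition \eqref{eq:L} is only a convenience. For any $L>\frac\lambda2R^{\kappa-1}$, the two $\Omega$ bounds hold for all small $\eps$, with constants that also depend on $L$ and $d$. For $L\le\frac\lambda2R^{\kappa-1}$, every function in the class is minimized at the center of the cube, so there is nothing to learn. See Appendix~\ref{app:L}.
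\end{rmk}

\section{An Optimal Secure Optimization Strategy}\label{sec:upper}

As in \cite{THL}, the upper bound is for $\cX=[0,1]$. The learner bisects on the sign of averaged gradients. She then sweeps once across a short window and sums the gradients to estimate $f$ there. Every query is repeated at all its translates by multiples of $1/S$, where $S$ is of order $1/\delta^\ad$.

An upper bound needs an exact class of adversaries. The reasonable adversary of \cite{THL} is described partly in words: he has a uniform prior, updates it consistently, and breaks ties uniformly. Privacy is defined there for each fixed $f$, but is argued through a posterior distribution. We prove a guarantee of each kind. Identify $0$ with $1$, and call an adversary \emph{symmetric} if rotating all queries by any $\theta$ modulo $1$ rotates the law of his guess by $\theta$. The proportional sampler is symmetric.

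\begin{thm}\label{thm:upper}
Let $d=1$ and $\rho=r(\eps^\ad)$, and suppose $2\rho<\delta^\ad$. For every $r\in(0,1]$ there is an algorithm with $T=\tilde O(1/(\delta^\ad r^{2\kappa-2}))$ queries such that, for every $f\in\cF^\kappa$, with probability at least $1-\delta$,
\[
f(\hX)-f^*<\tfrac\lambda2r^\kappa\qquad\text{and}\qquad|\hX-x^*|<r .
\]
Moreover, $\bP(\err(\hX^\ad,f)\le\eps^\ad)\le\delta^\ad$ holds
\begin{enumerate}
\item[(i)] for every fixed $f\in\cF^\kappa$ and every symmetric adversary;
\item[(ii)] for every adversary, when $f$ is drawn from any prior on $\cF^\kappa$ under which $x^*$ is uniform.
\end{enumerate}
Here $\tilde O$ hides logarithms of $1/r$, $1/\delta$ and $1/\delta^\ad$, and a constant depending on $\kappa,\lambda,L,\sigma$ and the gap $1-2\rho/\delta^\ad$. If $1/\delta^\ad$ is an integer, accuracy and (i) can be had with no dependence on the gap.
\end{thm}

The protocol and proof are in Appendix~\ref{app:upper}. Solving for $r$ gives function error $\tilde O((T\delta^\ad)^{-\kappa/(2\kappa-2)})$ and point error $\tilde O((T\delta^\ad)^{-1/(2\kappa-2)})$. These are the rates of \cite[Theorem 5]{THL}, and under (i) they match Theorem~\ref{thm:lower}. The protocol of \cite{THL} cuts $[0,1]$ into equal cells of length $\delta^\ad$, which is the integer case.

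\begin{rmk}
For point error, $2\rho<\delta^\ad$ is the hypothesis $2\eps^\ad<\delta^\ad$ of \cite{THL}. When the adversary is judged by function error, the latter hypothesis is insufficient for any protocol. On $f(x)=h(x-\frac12)$, a blind uniform guess succeeds with probability $\min\{1,2\rho\}$. For $\kappa=\lambda=2$ and $\eps^\ad=0.01$ this is $0.2$, which rules out $\delta^\ad=0.1$.
\end{rmk}

\section{Discussions and Future Directions}

The factor $1/\delta^\ad$ appears because, on one instance, every query that helps the learner would also be a correct guess for the adversary. Like \cite{THL}, we do not determine the dependence on $d$, and our upper bound is one-dimensional. We have not revisited the binary search results of that paper. We also do not know whether the dependence on the gap in Theorem~\ref{thm:upper}(ii) is necessary.

\appendix

\section{Proofs for the Lower Bound}

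\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

\begin{proof}
If $t\ge r$ and $\|x\|\le t$, then $\|x-v\|\le2t$. Hence $w(x)$, $h(x)$ and $h(x-v)$ all have gradients of norm at most $\frac\lambda2\kappa Kt^{\kappa-1}$. Subgradients of a maximum are convex combinations of these gradients, so
\begin{equation}\label{eq:grad}
\|g_0(x)\|,\ \|g_1(x)\|\le\tfrac\lambda2\kappa Kt^{\kappa-1}.
\end{equation}

(a) Both functions are convex. They are $L$-Lipschitz on $\cX$ by \eqref{eq:L} and \eqref{eq:grad} with $t=R$. We have $f_0(x)\ge h(x)+(K-2)\alpha$, with equality at $0$. We have $f_1(x)\ge h(x-v)$, with equality at $v$ because $w(v)=0$. This gives the minimizers and \eqref{eq:growth}.

(b) Since $w-(h+(K-2)\alpha)=(K-1)(h-2\alpha)$, we have $f_0=h+(K-2)\alpha$ on $B$ and $f_0=w$ off $B$. So on $B$ the point error is at most $2r$ and the function error is at most $2\alpha$. In each case the relevant bound is $2\eps$. If $\langle x,v\rangle\le0$, then $\|x-v\|\ge r$, so $\err(x,f_1)\ge\eps$.

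(c) The triangle inequality gives $h(x-v)\le\frac K2\max\{h(x),\alpha\}$. Off $B$ the right side is $\frac K2h(x)<w(x)$. Thus $f_0=f_1=w$ on this open set, and $g_0=g_1=\nabla w$ there. On $B$ both functions take values in $[0,K\alpha]$, and $K\alpha\le Gr$. Also $\|g_0\|,\|g_1\|\le G$ on $B$, by \eqref{eq:grad} with $t=2^{1/\kappa}r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
If $r>R$, every point of $\cX$ has error below $\eps$ for the function $h\in\cF^\kappa$, so no algorithm is private. Hence $r\le R$, and Lemma~\ref{lem:pair} applies.

Let $\bP_i$ be the law of the learner's coins, queries and responses on $f_i$, and let $E=\{\langle\hX,v\rangle\le0\}$. Replacing $v$ by $-v$ does not change $f_0$, so we may assume $\bP_0(E)\ge\frac12$. By Lemma~\ref{lem:pair}(b), accuracy on $f_1$ and privacy on $f_0$ give
\[
\bP_1(E)\le\delta,\qquad\qquad\frac1T\sum_{t=1}^T\bP_0(X_t\in B)\le\delta^\ad .
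\]
Let $\kl(p,q)$ be the divergence between Bernoulli laws. For $p\ge q$ it increases in $p$ and decreases in $q$. Therefore
\begin{align*}
\tfrac12\log\tfrac1{4\delta(1-\delta)}=\kl(\tfrac12,\delta)
&\le\kl\big(\bP_0(E),\bP_1(E)\big)\le D_{\rm KL}(\bP_0\|\bP_1)\\
&=\sum_{t=1}^T\bE_0\,\frac{(f_0(X_t)-f_1(X_t))^2+\|g_0(X_t)-g_1(X_t)\|^2}{2\sigma^2}\\
&\le\delta^\ad\,T\,\frac{(4+r^2)G^2}{2\sigma^2}.
\end{align*}
The second inequality is data processing. The middle line is the chain rule: given the past, the learner acts identically under both laws, and the responses are Gaussians with the same covariance. The last line uses Lemma~\ref{lem:pair}(c). This proves \eqref{eq:main}.

Finally, $\log y\le y-1$ gives
\[
\log2-H(\delta)=\delta\log(2\delta)+(1-\delta)\log(2-2\delta)\le(1-2\delta)^2\le\log\tfrac1{4\delta(1-\delta)}.
\]
Since $\eps<1$, the factor $4+r^2$ is bounded in terms of $\kappa$ and $\lambda$. Substituting the two values of $r(\eps)$ gives the $\Omega$ bounds.
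\end{proof}

\section{Proofs for the Complementary Results}

\subsection{Proof of Remark~\ref{rmk:L}}\label{app:L}

\begin{proof}
If $x^*\ne0$, some corner of $\cX$ is at distance $t>R$ from $x^*$. Then $\frac\lambda2t^\kappa\le Lt$ forces $L>\frac\lambda2R^{\kappa-1}$. This proves the second claim.

Now let $L>\frac\lambda2R^{\kappa-1}$. Apart from the Lipschitz bound, Lemma~\ref{lem:pair} holds for any $K\ge2^{\kappa+1}$. Let $s$ be the radius at which $w$ has slope $L$, so that $\frac\lambda2\kappa Ks^{\kappa-1}=L$. Fix $K$ so large that $L(R-s)>\frac\lambda2R^\kappa$. Beyond radius $s$, continue $w$ linearly in $\|x\|$ with slope $L$. The new wall is convex, differentiable and $L$-Lipschitz.

Take $r$ small enough that $2^{1/\kappa}r<s$. At radius $t$, both floors are at most $\max\{\frac\lambda2(t+r)^\kappa,\frac\lambda2t^\kappa+(K-2)\alpha\}$. This convex function of $t$ is below the wall at $t=s$, as before. For small $r$ it is below the wall at $t=R$, by the choice of $K$. So it is below the wall on all of $[s,R]$. Thus $f_0$ and $f_1$ are unchanged up to radius $s$, where \eqref{eq:grad} bounds their slopes by $L$, and both equal the new wall on the rest of $\cX$. Lemma~\ref{lem:pair} and the proof of Theorem~\ref{thm:lower} now hold with this $K$.
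\end{proof}

\subsection{Algorithm and Proof for Theorem~\ref{thm:upper}}\label{app:upper}

Put $\eta=\frac14(1-2\rho/\delta^\ad)$, $S=\lceil1/(\eta\delta^\ad)\rceil$ and $\beta=\min\{\delta,\eta\delta^\ad\}$. Let $D$ be the number of the form $2^k/S$ in $[1,2)$, and let $J$ be the least integer with $\ell:=2^{-J}D\le r/9$. Set
\[
\tau=\tfrac\lambda2(\eta\ell)^{\kappa-1},\qquad
n=\Big\lceil2+\frac L\tau+\frac{2\sigma^2}{\tau^2}\log\frac{2(J+1)}\beta\Big\rceil,\qquad
\Delta=\ell/n .
\]
Draw $U$ once, uniformly from $\{0,\dots,S-1\}$. To \emph{probe} $x\in\bR$ is to query, in order, the points
\[
\big(x\bmod\tfrac1S\big)+\tfrac{U+j}S\pmod 1,\qquad j=0,\dots,S-1 .
\]
If $0<x<1$, one of these points is $x$, and the learner keeps the noisy gradient there. She discards all other responses.

\begin{enumerate}
\item \emph{Bisect.} Start with $[a,b]=[0,D]$ and repeat the following $J$ times. Probe the midpoint $m$ a total of $n$ times. If $m\ge1$ or the kept gradients have positive mean, set $b=m$. Otherwise set $a=m$.
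\item \emph{Sweep.} Probe $a-\ell+i\Delta$ once for each $i=1,\dots,3n$. Let $z_1<\dots<z_N$ be those of these points that lie in $(0,1)$, with kept gradients $\hat g_1,\dots,\hat g_N$. Output a point $z_j$ that minimizes $F_j=\Delta\sum_{i<j}\hat g_i$.
\end{enumerate}

\begin{proof}
Since $\ell>r/18$, the number of queries is $Sn(J+3)=\tilde O(1/(\delta^\ad r^{2\kappa-2}))$.

\emph{Accuracy.} By the Gaussian maximal inequality, the partial sums of $M$ independent $\mathcal N(0,\sigma^2)$ variables all lie in $[-M\tau,M\tau]$, except with probability at most $2e^{-M\tau^2/(2\sigma^2)}$. Apply this to the noise in the kept gradients, with $M=n$ in each bisection round and $M=3n$ in the sweep. For every $f$, all these bounds hold on an event $\mathcal G$ of probability at least $1-\beta$. Assume $\mathcal G$.

If $x^*+\eta\ell<m<1$, convexity and \eqref{eq:growth} give $g(m)\ge(f(m)-f^*)/(m-x^*)>\tau$, so $m$ does not become $a$. Likewise, no $m<x^*-\eta\ell$ becomes $b$. The final value of $a$ therefore satisfies
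\begin{equation}\label{eq:loc}
x^*\in a+[-\eta\ell,(1+\eta)\ell].
\end{equation}
Since $\eta<\frac14$ and $\Delta\le\ell/2$, the sweep covers $[x^*-\Delta,x^*+\Delta]$, and some $z_j$ is within $\Delta$ of $x^*$. Summing the inequalities $\Delta g(z_i)\le f(z_{i+1})-f(z_i)\le\Delta g(z_{i+1})$ gives
\[
0\le f(z_j)-f(z_1)-\Delta\sum_{i<j}g(z_i)\le\Delta\,(g(z_j)-g(z_1))\le2L\Delta .
\]
The noise in each $F_j$ is at most $3\tau\ell$ in absolute value, and $L\Delta\le\tau\ell$. Hence
\[
f(\hX)-f^*\le L\Delta+2L\Delta+6\tau\ell\le9\tau\ell\le\tau r<\tfrac\lambda2r^\kappa ,
\]
and $|\hX-x^*|<r$ follows from \eqref{eq:growth}.

\emph{Privacy.} The queries are determined by $U$ and $u=a\bmod\frac1S$, where $a$ is the final value. This is clear for the sweep. Each bisection interval has the form $[i2^j/S,(i+1)2^j/S]$ with $i,j\in\bZ$. If $j\ge1$, its midpoint is $0$ modulo $\frac1S$. If $j\le0$, its midpoint modulo $\frac1S$ is that of the half-open dyadic subinterval of $[0,\frac1S)$ that has the same length and contains $u$.

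A successful guess is within $\rho$ of $x^*$. A closed interval of length $2\rho$ meets a coset of $\frac1S\bZ$ in at most $qS$ points, where
\[
q=\frac{\lfloor2\rho S\rfloor+1}S\le2\rho+\frac1S\le(1-3\eta)\delta^\ad .
\]

(i) Fix $f$. The law of the kept gradients does not depend on $U$, so $u$ is independent of $U$. The law of the query sequence is thus invariant under rotation by $\frac1S$, and so is the law of a symmetric adversary's guess. Averaging over the $S$ rotations shows that he succeeds with probability at most $q$. If $1/\delta^\ad$ is an integer, we may instead take $S=1/\delta^\ad$ and $\eta=\frac15$. Then $2\rho S<1$, so $q=\delta^\ad$.

(ii) Condition on $U$ and on the adversary's coins. The minimizer is still uniform, and the guess is a function $\psi(u)$. If $\ell\ge\frac1S$, then $u=0$ always, and he succeeds with probability at most $2\rho$. Otherwise $u$ has at most $1/(S\ell)$ possible values. If he succeeds and $\mathcal G$ holds, then by \eqref{eq:loc} the minimizer lies in one of the sets
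\[
[\psi(u)-\rho,\psi(u)+\rho]\ \cap\ \big(u+[-\eta\ell,(1+\eta)\ell]+\tfrac1S\bZ\big).
\]
Each set has measure at most $qS(1+2\eta)\ell$. Their union over all possible $u$ does not depend on $f$ and has measure at most $(1+2\eta)q$. Removing the conditioning, his success probability is at most
\[
(1+2\eta)q+\beta\le\big((1+2\eta)(1-3\eta)+\eta\big)\delta^\ad\le\delta^\ad .\qedhere
\]
\end{proof}

\end{document}
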